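# Canonical Forms for Signed Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassez and McAloon gave a polynomial time canonical form for a polyhedron from which affine subspaces have been removed. We consider *signed systems*, which are linear combinations of the indicator functions of $m$ polyhedra given by rational inequalities in any number of variables. Every Boolean combination of linear constraints can be written this way, although $m$ may be exponential in the length of the formula. For an input of length $L$ we compute three objects in time $L^{O(\log m)}$. The first is a canonical signed system that represents the input up to sets of lower dimension. The second, for closed polyhedra, is a code that is identical for two inputs exactly when they agree at every point. The third is an exact canonical representation of a closed set, given by a signed system of closed polyhedra, with any number of affine subspaces removed; the case $m=1$ is the class of Lassez and McAloon. Under the Exponential Time Hypothesis none of these tasks can be carried out in time $L^{o(\log L)}$.

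## 1 Introduction

Sets defined by linear constraints are the basic data of constraint logic programming over the reals [Jaffar, Lassez]. They play the same role in constraint databases and in program verification. A system that stores and compares such sets needs a name for each one that does not depend on how the set was obtained.

For conjunctions of equations, inequalities and negated systems of equations, [Lassez, McAloon] compute such a name in polynomial time. Their starting point is the independence of negative constraints: a polyhedron covered by finitely many affine subspaces lies in one of them. The same principle gives polynomial feasibility tests for Horn clauses of linear constraints [Jonsson, Bäckström], [Koubarakis]. These clauses exhaust the tractable semilinear extensions of linear programming, unless P = NP [Bodirsky et al.]. None of these languages allows a polyhedron to be negated.

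The canonical representations known for arbitrary Boolean combinations are exponential in the dimension. Those of [Nef] and [Boigelot et al.] record every face, and a cube has $3^n$ faces. The decision diagrams of [Michelutti et al.] are canonical relative to a fixed list of atoms and are built by enumerating truth assignments. In the related setting of lattice points, [Breuer, Zafeirakopoulos] ask for a normal form for signed sums of cones.

In this paper we show that the cost of a canonical form is governed by the *logarithm* of the number of polyhedra that are added and subtracted, whatever the dimension. Let a signed system have $m$ terms, $N$ distinct hyperplanes and bit length $L$. In deterministic time $N^{O(\log m)}L^{O(1)}$ we obtain the following.

1. For any signed system, a canonical form up to sets of lower dimension. It is again a signed system (Theorem 3).
2. For a signed system of closed polyhedra, a code that determines the value at every point (Theorem 4). This is a complete invariant; we do not claim that it can be decoded efficiently.
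3. For a closed set given by such a system, with any number of affine subspaces removed, an exact canonical representation from which the set is recovered by an explicit formula (Theorem 5).

The logarithm in the exponent is optimal under the Exponential Time Hypothesis (Theorem 7). We know of no earlier subexponential canonical form or complete invariant for these three classes in unbounded dimension.

## 2 Negation and Signed Systems

All data are rational. A *polyhedron* is the solution set in $\mathbf R^n$ of finitely many weak or strict linear inequalities, and $[P]$ is its indicator function. A *signed system* is an expression

$$f=c_1[P_1]+\dots+c_m[P_m].$$

We also write $f$ for the function it denotes. The system is *closed* if all its inequalities are weak. The boundaries of its inequalities are the *input hyperplanes*. In running times we take $m,N\ge2$.

Negation is $1-f$, and conjunction is the product, since $[P][Q]=[P\cap Q]$. Thus every Boolean combination of linear constraints is a closed signed system. A Boolean combination of $k$ closed polyhedra needs at most $2^k$ terms, however many inequalities each has. A disjoint union of $m$ polyhedra, or a linear decision tree with $m$ leaves, is a signed system with at most $m$ terms, in general not a closed one.

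The difficulty is that indicator functions of polyhedra satisfy many linear relations. Two systems for one function may have no term in common, and most of their hyperplanes may be invisible in the function.

Several of our tools have a history. Signed systems form the classical algebra of polyhedra [Barvinok]. The index of Section 3 is the polyhedral Morse index, as in [Banchoff] and in the Euler calculus of [Schapira]. Obtaining a quasi-polynomial bound by branching on a frequent test is the method of [Fredman, Khachiyan]. It is applied to partitions of the Boolean cube in [Filmus et al.], where signed sums of subcubes are also tested for zero in polynomial time. Our search for a decomposition of least depth follows the rank method of [Ehrenfeucht, Haussler]. The new ingredients are a three-way splitting inequality, and a family of polynomially many affine subspaces that depends only on the function and accounts for all of its boundary values.

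## 3 Independence and Signed Systems

A *flat* is a nonempty affine subspace. A *cell* is a nonempty intersection of a flat with finitely many open half-spaces. We use two results of [Lassez, McAloon]. The first is independence, as stated above. The second is that a description of a cell depending only on the cell can be computed in polynomial time. (We fix the order of the variables, scale the rows to coprime integers, and sort.) We call this the *standard description*. For a flat it is an independent set of equations.

We write $f\equiv g$ on a cell $K$ if $f$ and $g$ agree at *almost all* points of $K$, that is, outside finitely many proper subflats of the affine hull $\mathit{Aff}(K)$. Thus $f\not\equiv0$ on $K$ exactly when $f$ is nonzero throughout some nonempty relatively open subset of $K$. Let $\ell(f,K)$ be the least number of terms of a signed system $g$ with $g\equiv f$ on $K$. It does not increase when $K$ is replaced by a subcell of the same dimension.

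A *wall* of $K$ is a hyperplane $H$ of $\mathit{Aff}(K)$ that meets $K$. It divides $K$ into cells $K^-$, $K\cap H$ and $K^+$. The signs are fixed by the order of the standard descriptions of the two open halves of $\mathit{Aff}(K)$. An *input wall* is a wall cut out by an input hyperplane.

Near almost every $y\in K\cap H$, the function $f$ is constant on each side of $H$. The *jump* $\partial_Hf(y)$ is the value on the positive side minus the value on the negative side. Up to $\equiv$, the jump depends only on the class of $f$ on $K$. Only input walls can have $\partial_Hf\not\equiv0$.

**Lemma 1 (Splitting)** *From a system $f$ with $m$ terms and a wall $H$ of $K$, one obtains in polynomial time systems that represent, up to $\equiv$, the function $f$ on $K^-$, the function $f$ on $K^+$, and $\partial_Hf$ on $K\cap H$. They use only input hyperplanes, and they have at most $m$ terms each and at most $2m$ terms together. In particular*

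$$\ell(f,K^-)+\ell(f,K^+)+\ell(\partial_Hf,K\cap H)\le2\,\ell(f,K).$$

*Proof.* Discard the terms with $\dim(P_i\cap K)<\dim K$ and make all inequalities of the others weak. This preserves the class of $f$ on $K$.

If $P_i\cap K$ has points strictly on both sides of $H$, then $P_i\cap\mathit{Aff}(K)$ has no facet in $H$, so the term contributes nothing to the jump. Otherwise the term contributes nothing on one of $K^-,K^+$, and it contributes $\pm c_i[P_i]$ to the jump according to the side on which it lies. Each term is therefore needed in at most two of the three systems. The cases are distinguished by linear programming. ∎

**Lemma 2** *Let $\mathcal W$ be a finite set of walls of $K$ that includes all those with $\partial_Hf\not\equiv0$. Let $D$ be a component of $K\setminus\bigcup\mathcal W$ and let $p\in D$. Then $f\equiv c$ on $D$ for a constant $c$, and for almost all $x\in K$*

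$$f(x)=c+\sum_H\sigma_H\,\partial_Hf(y_H(x)).$$

*The sum is over the $H\in\mathcal W$ that separate $p$ from $x$, and $y_H(x)$ is the point where the segment from $p$ to $x$ meets $H$. The sign $\sigma_H$ is $+1$ if $p$ is on the negative side of $H$, and $-1$ otherwise.*

*Proof.* Consider the input walls together with $\mathcal W$, and fix $q\in K$. For almost all $x$, the point $x$ lies on none of these walls and the segment $(q,x]$ misses their pairwise intersections. Along such a segment $f$ is constant between crossings, and at a crossing it changes by the signed jump. Taking $q\in D$ off the input walls shows that $f\equiv f(q)$ on $D$. Taking $q=p$ then gives the formula. ∎

The preimage under $y_H$ of a proper subflat of $H$ lies in a proper subflat of $\mathit{Aff}(K)$. So each jump in the formula may be replaced by an equivalent function.

These two lemmas ignore boundaries. To recover boundary values we assume, for the rest of the section, that all systems are closed. For a point $x$ and an affine function $u$, define the *index*

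$$\mathrm{ind}_f(x,u)=\sum\{c_i:\ x\in P_i\text{ and }u\le u(x)\text{ on }P_i\}.$$

**Lemma 3** *The index depends only on the values of $f$ near $x$. If $f-g=c[X]$ near a point $x$ of a flat $X$, and $u$ is constant on $X$, then $\mathrm{ind}_f(x,u)-\mathrm{ind}_g(x,u)=c$.*

*Proof.* The Euler characteristic $\chi$ is a linear functional on the span of the indicator functions of compact convex sets, with value 1 on each nonempty one [Barvinok, Section I.7]. Let $B$ be a closed cube centered at $x$ that misses every $P_i$ not containing $x$. For all small $\delta>0$,

$$\mathrm{ind}_f(x,u)=f(x)-\chi\bigl(f\cdot[B\cap\{u\ge u(x)+\delta\}]\bigr).$$

The same $B$ and $\delta$ can be used for two systems, which proves the first statement. For the second, compare $f$ with the system $g+c[X]$. ∎

**Lemma 4** *If $f$ is nonzero somewhere in an open set $\Omega$, then there are a point $x\in\Omega$, a flat $X\ni x$ and $c\ne0$ such that $f=c[X]$ near $x$. Moreover, every $P_i$ that contains $x$ contains a neighborhood of $x$ in $X$.*

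*Proof.* The input hyperplanes partition $\mathbf R^n$ into cells on which every $[P_i]$ is constant. Among the cells that meet $\Omega$ and have $f\ne0$, take one of largest dimension. Let $x$ be a point of it in $\Omega$, and let $X$ be its affine hull. Every other cell that comes arbitrarily close to $x$ has larger dimension, so $f$ vanishes on it. ∎

For $P_i\cap P_j\ne\emptyset$ put $X_{ij}=\mathit{Aff}(P_i\cap P_j)$, where $i=j$ is allowed. The next theorem says that the terms need only be intersected two at a time, and the negative constraints examined one at a time. For $m=1$ it is the independence theorem of Lassez and McAloon.

**Theorem 1 (Independence)** *A closed signed system $f$ vanishes outside a union of flats $A_1\cup\dots\cup A_s$ if and only if, for each $X_{ij}$, either $X_{ij}$ lies in a single $A_k$ or $f\equiv0$ on $X_{ij}$.*

*Proof.* If $X_{ij}$ lies in no $A_k$, then almost all its points are outside the union. This gives necessity.

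Conversely, suppose that $f$ is nonzero somewhere in $\Omega=\mathbf R^n\setminus\bigcup A_k$, and take $x,X,c$ from Lemma 4. Choose $u$ constant on $X$ and nonconstant on each $X_{ij}$ that properly contains $X$. By Lemma 3, $\mathrm{ind}_f(x,u)=\mathrm{ind}_f(x,-u)=c\ne0$. So $x$ maximizes $u$ on some $P_i$ and minimizes $u$ on some $P_j$. Then $X\subseteq X_{ij}$ and $u$ is constant on $X_{ij}$, whence $X=X_{ij}$. This flat lies in no $A_k$, and $f\not\equiv0$ on it. ∎

The flats $X_{ij}$ cannot serve in a canonical form. They depend on the system, and for a difference $f-g$ they mix terms of both systems. We now define flats that depend on one function alone.

Let the flat $X$ have standard description $y_1(x)=\dots=y_d(x)=0$, and put $y=(y_1,\dots,y_d)$. For $t>0$ define $\pi_t:\mathbf R^d\to\mathbf R^2$ by

$$\pi_t(v)=\Bigl(\sum_{k=1}^dt^kv_k,\ \sum_{k=1}^dt^{k(d+1)}v_k\Bigr).$$

If $v\neq0$, then $\pi_t(v)\ne0$ for large $t$. If $v,v'$ are linearly independent, so are $\pi_t(v),\pi_t(v')$ for large $t$. Indeed, their determinant is $\sum_{k,l}(v_kv'_l-v'_kv_l)t^{k+l(d+1)}$, and these exponents are distinct.

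For $w\in\mathbf R^2$ let $u_w=w\cdot\pi_t(y)$, an affine function that vanishes on $X$. For $x\in X$, the index $\mathrm{ind}_f(x,u_w)$ is a step function of $w$ on the unit circle. Let $\Sigma_f(x)$ be the closure of the union of the open arcs on which it is nonzero.

We say that $X$ is *$t$-critical* if $\Sigma_f(x)$ contains two antipodal points for every $x$ in some nonempty open subset of $X$. We say that $X$ is *critical* if it is $t$-critical for all large $t$. By Lemma 3, these notions depend only on the function $f$.

To express them in terms of the system, call $x\in X$ *general* if every input hyperplane through $x$ contains $X$. Let $I$ be the set of $i$ for which $P_i$ contains a general point of $X$. For $i\in I$ define the closed convex planar cone

$$C_i=\{w:\ u_w\le0\text{ on }P_i\}.$$

At a general point,

$$\mathrm{ind}_f(x,u_w)=\sum_{i\in I,\ w\in C_i}c_i[P_i](x).\tag{1}$$

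Thus $\Sigma_f$ is locally constant on the general points, and one general point suffices to witness that $X$ is $t$-critical.

**Lemma 5** *There is an integer $t_0$, computable in time polynomial in $L$ and the size of $X$, such that $X$ is $t$-critical either for all $t\ge t_0$ or for no $t\ge t_0$.*

*Proof.* For $i\in I$ we have $0\in y(P_i)$, and the cone spanned by $y(P_i)$ is generated by finitely many nonzero integer vectors of polynomial bit length [Schrijver, Chapter 10]. The cone $C_i$ is defined by the inequalities $w\cdot\pi_t(v)\le0$ for these generators $v$.

The lines orthogonal to all the vectors $\pi_t(v)$ cut the circle into arcs. The signs of the coordinates of these vectors, and of their pairwise determinants, determine which arcs lie in which $C_i$. They also determine which pairs of arcs have antipodal points in their closures. By (1), these signs therefore determine whether $X$ is $t$-critical. They are signs of integer polynomials in $t$ whose coefficients have polynomial bit length. By Cauchy's root bound they are constant beyond an explicit $t_0$ of polynomial bit length. ∎

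**Theorem 2 (Critical Flats)** *Let $f$ and $g$ be closed signed systems.*

*(a) Every critical flat of $f$ is the affine hull of some $P_i\cap P_j$ or of one of its facets. In particular there are at most $m^2(N+1)$ critical flats.*

*(b) If $f$ and $g$ differ at some point, there is a flat $X$, critical for $f$ or for $g$, on which $f\not\equiv g$.*

*Proof.* (a) Take $t$ large, a general point $x$, and $w$ with $\pm w\in\Sigma_f(x)$. The cones $C_i$ with empty interior meet the circle in finitely many points. So by (1) there are $i,j\in I$ such that $x\in P_i\cap P_j$, $w\in C_i$, $-w\in C_j$, and $C_i$ has nonempty interior.

Put $R=P_i\cap P_j$. It contains a neighborhood of $x$ in $X$, so $\dim R=\dim X+\dim V$, where $V$ is the linear span of $y(R)$. Since $u_w$ vanishes on $R$, the map $\pi_t$ has rank at most one on $V$. There are finitely many pairs $i,j$ and $t$ is large, so $\dim V\le1$.

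If $\dim V=0$, then $X=\mathit{Aff}(R)$. If $\dim V=1$, then $\pi_t(V)$ is a line, and we may choose $w'\in C_i$ not orthogonal to it. The function $u_{w'}$ is nonpositive on $R$, and its zero set in $\mathit{Aff}(R)$ is $X$. Hence $R\cap X$ is a facet of $R$ with affine hull $X$.

(b) By Lemma 4, $f-g=c[X]$ near a point of some flat $X$, with $c\ne0$. In particular $f\not\equiv g$ on $X$. Take a nearby $x\in X$ that is general for both systems, and take $t$ beyond both thresholds of Lemma 5. By Lemma 3 the two indices at $x$ differ by $c$ for every $w$. So the closed sets $\Sigma_f(x)$ and $\Sigma_g(x)$ cover the circle.

If one of them is empty, the other is the whole circle. Otherwise they share a point $w$, because the circle is connected, and $-w$ belongs to one of them. In either case one of the two sets contains an antipodal pair. (This is the Lusternik–Schnirelmann theorem in dimension one.) By Lemma 5, $X$ is critical for the corresponding system. ∎

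For instance, the critical flats of the cube $[0,1]^n$ are $\mathbf R^n$ and the $2n$ hyperplanes of its facets. No face of smaller dimension is recorded.

## 4 Canonical Representation

We first treat an arbitrary signed system $f$ on a cell $K$. The procedure $\mathrm{Form}_r(f,K)$ either fails or returns a linear combination of indicator functions of cells.

1. If $f\equiv0$ on $K$, return the empty sum. Otherwise, if $r=0$, fail.
2. List the walls $H$ of $K$ with $\partial_Hf\not\equiv0$, in the order of their standard descriptions. Call the list $\mathcal W$, and put $K'=K$.
3. Take each $H\in\mathcal W$ in turn. If it meets the current $K'$, call $\mathrm{Form}_{r-1}$ for $f$ on the negative side of $H$ in $K'$ and, if that fails, on the positive side. If one of the calls succeeds, add its output to the result and replace $K'$ by the other side.
4. Starting from $K'$, pass to the negative side of each $H\in\mathcal W$ in turn that meets the current cell. This ends in a component $D$ of $K'\setminus\bigcup\mathcal W$. Let $p$ be the point of $D$ that a fixed polynomial time linear programming algorithm finds from the standard description of $D$. Let $f\equiv c$ on $D$. If $c\ne0$, add $c[K']$ to the result.
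5. For each $H\in\mathcal W$ that meets $K'$, call $\mathrm{Form}_{r-1}(\partial_Hf,K'\cap H)$, and fail if this call fails. For each term $c'[R]$ of its output, add $\sigma_Hc'[R^\uparrow]$ to the result, where
$$R^\uparrow=\{x\in K':\ H\text{ strictly separates }p\text{ from }x,\ \ y_H(x)\in R\}.$$

The set $R^\uparrow$ is a cell. To see this, let $H$ be given in $\mathit{Aff}(K)$ by $h=0$, with $h(p)<0$. When $h(x)>0$, an affine inequality $q>0$ holds at $y_H(x)$ if and only if

$$h(x)q(p)-h(p)q(x)>0,\tag{2}$$

and this is again an affine inequality in $x$.

We define $\mathrm{Form}(f,K)$ to be the output of $\mathrm{Form}_r(f,K)$ for the least $r$ that succeeds, with each cell written in its standard description.

**Theorem 3 (Canonical Form)** *The procedure $\mathrm{Form}_r(f,K)$ succeeds whenever $\ell(f,K)<(3/2)^r$. We have $\mathrm{Form}(f,K)\equiv f$ on $K$. Moreover $f\equiv g$ on $K$ if and only if $\mathrm{Form}(f,K)$ and $\mathrm{Form}(g,K)$ are identical.*

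*Proof.* Each assertion is proved by induction on $r$.

For success, the case $r=0$ is clear. For $r\ge1$ only step 5 can fail. Suppose that $H\in\mathcal W$ meets the final $K'$. When $H$ was considered in step 3, it met the current cell $K''\supseteq K'$ and both calls failed. By induction, $\ell\ge(3/2)^{r-1}$ on both sides of $H$ in $K''$. Lemma 1 gives

$$\ell(\partial_Hf,K'\cap H)\le\ell(\partial_Hf,K''\cap H)<2(3/2)^r-2(3/2)^{r-1}=(3/2)^{r-1}.$$

So the call in step 5 succeeds.

For correctness, note that every cell returned by a call is contained in the cell of that call. The cells removed in step 3, together with the final $K'$, partition $K$ up to finitely many walls. On the removed cells the output is correct by induction. On $K'$, steps 4 and 5 write out the formula of Lemma 2.

For uniqueness, the test in step 1 and the list $\mathcal W$ depend only on the set $K$ and the class of $f$ on it. By induction the same holds for the outcome of each call in step 3, hence for $K'$, $D$, $p$ and $c$, and then for the calls in step 5. So equivalent inputs succeed for the same values of $r$ and return the same coefficients and cells in the same order. The converse follows from correctness. ∎

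As an illustration, the two systems

$$[x\ge0]+[y\ge0]-[x\ge0,\,y\ge0],$$
$$[x+y\ge0]+[x\ge0,\,x+y\le0]+[y\ge0,\,x+y\le0]$$

are equivalent on $\mathbf R^2$. Step 2 discards the line $x+y=0$, and the least successful $r$ is 2. If the wall $x=0$ comes first and the negative sides are $x<0$ and $y<0$, both systems yield

$$[x<0,\,y>0]+[x>0,\,y<0]+[x>0,\,y>0].$$

Theorem 3 already gives an exact name to a set that is the closure of its interior. For other sets the boundary matters. For a closed system $f$, let $\mathrm{Code}(f)$ be the list of the pairs $(X,\mathrm{Form}(f,X))$, where $X$ runs through the critical flats of $f$ in the order of their standard descriptions.

**Theorem 4 (Exact Equivalence)** *Two closed signed systems agree at every point of $\mathbf R^n$ if and only if their codes are identical.*

*Proof.* The critical flats depend only on the function, and by Theorem 3 so do the forms attached to them. If the functions differ, take $X$ from Theorem 2(b). Either $X$ occurs in just one of the codes, or it occurs in both with different forms. ∎

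Next we admit any number of negative constraints in the sense of Lassez and McAloon. They are not expanded into terms, which could double $m$ each time. Let

$$S=T\setminus(A_1\cup\dots\cup A_s),\tag{3}$$

where the $A_k$ are flats and $T$ is a closed set whose indicator function is given by a closed signed system $f$.

We need two definitions. The *support* $\mathrm{supp}(f,K)$ is the closure of the union of the relatively open subsets of $K$ on which $f$ is nowhere zero. It depends only on the class of $f$ on $K$. The *flat closure* of a finite union of nonempty polyhedra is the union of their affine hulls. By independence it is the least finite union of flats that contains the set, and its maximal flats are uniquely determined.

Let $\mathcal F$ consist of the critical flats $X$ of $f$ that lie in no $A_k$ and on which $f\not\equiv0$. Let $Z$ be the flat closure of $\overline S\cap\bigcup A_k$, where $\overline S$ is the topological closure. The *canonical representation* of (3) consists of the sorted list of pairs $(X,\mathrm{Form}(f,X))$ for $X\in\mathcal F$, and the sorted list of maximal flats of $Z$.

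**Theorem 5 (Factorization)** *Two inputs of the form (3) define the same set if and only if their canonical representations are identical. The set is recovered as*

$$S=\Bigl(\bigcup_{X\in\mathcal F}\mathrm{supp}\bigl(\mathrm{Form}(f,X),X\bigr)\Bigr)\setminus Z .$$

*Proof.* A flat $X$ lies in no $A_k$ and has $f\not\equiv0$ exactly when $S\cap X$ has nonempty interior in $X$. Suppose that this holds and that $f',A'_1,\dots,A'_{s'}$ also define $S$. Almost every point of $X$ has a neighborhood in $\mathbf R^n$ that misses all the $A_k$ and $A'_k$, and there $f=[S]=f'$. So $f\equiv f'$ on $X$, and by Lemma 3 the flat $X$ is critical for both systems or for neither. Hence the first list depends only on $S$.

Since $T$ is closed, $\overline S\subseteq T$, and so $\overline S\cap\bigcup A_k=\overline S\setminus S$. Hence $Z$ depends only on $S$. Also $Z\subseteq\bigcup A_k$, which gives $S=\overline S\setminus Z$.

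It remains to show that $\overline S=\bigcup_{X\in\mathcal F}\mathrm{supp}(f,X)$. For $X\in\mathcal F$, almost all points of $T\cap X$ belong to $S$, so the right side is contained in $\overline S$.

Conversely, let $z\in S$ and let $\Omega$ be any open neighborhood of $z$ that misses the $A_k$. Lemma 4 gives $x\in\Omega$ and a flat $X$ with $f=[X]$ near $x$. At the points of $X$ near $x$, the index is 1 for every $w$ and $t$. So $X$ is critical, $X\in\mathcal F$, and $x\in\mathrm{supp}(f,X)$. The right side is closed and $\Omega$ is arbitrarily small, so it contains $z$. ∎

When $m=1$ and $S\ne\emptyset$, the union in Theorem 5 is the polyhedron $T$. The maximal flats of $Z$ are then the irredundant precise negative constraints of [Lassez, McAloon].

## 5 Computational Complexity

The procedures above were described through properties of functions. We now show how to carry them out on systems. The length $L$ includes any cells and flats that are part of the input.

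**Lemma 6** *Let $f$ be any signed system, $K$ a cell and $A$ a flat. In time $N^{O(\log m)}L^{O(1)}$ one can (a) decide whether $f\equiv0$ on $K$, and (b) compute the flat closure of $A\cap\mathrm{supp}(f,K)$.*

*Proof.* Both parts are trivial for a system with no terms. Otherwise let $m$ be the current number of terms, put $K'=K$, and go through the input walls. If a wall meets $K'$, apply Lemma 1. If one side receives at most $2m/3$ terms, set that side aside and replace $K'$ by the other. If neither does, the jump has fewer than $2m/3$ terms.

At the end there are at most $N$ subproblems, each with at most $2m/3$ terms. They are $f$ on the cells set aside, and $\partial_Hf$ on $K'\cap H$ for the input walls $H$ that still meet $K'$. Find a point $p\in K'$ on no input wall.

(a) By Lemma 2, $f\equiv0$ on $K$ if and only if $f(p)=0$ and every subproblem is $\equiv0$. The recursion has depth at most $1+\log_{3/2}m$. All its cells are cut out of $K$ by input hyperplanes, so each node takes time $L^{O(1)}$.

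(b) The support on $K$ is the union of the supports on $K'$ and on the cells set aside. Flat closure commutes with finite unions, so it suffices to treat $K'$. Let $E$ be the union of the sets $\mathrm{supp}(\partial_Hf,K'\cap H)$. It is closed and contained in $\mathrm{supp}(f,K')$. The flat closure of $A\cap E$ is found by recursion.

For $x\in\overline{K'}$ put

$$f_p(x)=\lim_{\varepsilon\downarrow0}f\bigl(x+\varepsilon(p-x)\bigr).$$

This is a signed system with the same hyperplanes and number of terms: an inequality becomes weak if it holds at $p$, and strict otherwise. For small $\varepsilon$ the point $x+\varepsilon(p-x)$ lies in $K'$ and on no input wall. Hence $f_p(x)\ne0$ implies $x\in\mathrm{supp}(f,K')$.

Let $B=A\cap\overline{K'}$, which we may assume nonempty. Use (a) to test $f_p$ on the relative interior of $B$. If $f_p\not\equiv0$ there, the flat closure of $A\cap\mathrm{supp}(f,K')$ is $\mathit{Aff}(B)$.

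Otherwise we claim that $A\cap\mathrm{supp}(f,K')=A\cap E$. Suppose that $x\in B$ is in the support but not in $E$. In a small open cube $U$ containing $x$, all jumps are $\equiv0$. So $f\equiv c\ne0$ on $K'\cap U$, by Lemma 2. Then $f_p=c$ on $B\cap U$, a contradiction.

Thus (b) follows the recursion of (a), with one call to (a) at each node. ∎

**Theorem 6** *The canonical form of Theorem 3, the code of Theorem 4 and the canonical representation of Theorem 5 are computable in time $N^{O(\log m)}L^{O(1)}$.*

*Proof.* By Theorem 3 we need only try $r\le1+\log_{3/2}m$. A call of $\mathrm{Form}_r$ makes at most $3N$ recursive calls and at most $N+1$ tests of Lemma 6(a). By Lemma 1, every system that occurs has at most $m$ terms and uses only input hyperplanes. This holds in the failing calls as well. The constant $c$ is found by evaluating the current system at a point of $D$ off the input walls.

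The cells on which calls are made, and the cells $D$, are cut out of $K$ by input hyperplanes. So they and the points $p$ have size $L^{O(1)}$. By (2), passing from $R$ to $R^\uparrow$ adds $L^{O(1)}$ inequalities and, after denominators are cleared, adds $L^{O(1)}$ bits to each coefficient. An output cell is lifted at most $r$ times. It therefore has polynomial size when its standard description is computed at the end. This proves the bound for Form.

For Code, linear programming lists the at most $m^2(N+1)$ candidates of Theorem 2(a). Fix a candidate $X$ and put $t=t_0$ as in Lemma 5. By Farkas' lemma each $C_i$ is a projection of a polyhedron of polynomial size. Linear programming finds its intersections with the four lines $w_1=\pm1$ and $w_2=\pm1$, and these determine it.

Cut the circle at the boundary directions of the $C_i$, at their antipodes, and at the coordinate axes. On each of the resulting $O(m)$ open arcs $\gamma$, the right side of (1) is a fixed subsum $f_\gamma$ of $f$. The flat $X$ is critical if and only if $f_\gamma f_{\gamma'}\not\equiv0$ on $X$ for some arcs with $\overline\gamma\cap(-\overline{\gamma'})\ne\emptyset$. These products have at most $m^2$ terms and no new hyperplanes, so Lemma 6(a) applies.

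For Theorem 5, the family $\mathcal F$ is found in the same way. The set $Z$ is the union of the flat closures of $A_k\cap\mathrm{supp}(f,X)$ over all $k$ and all $X\in\mathcal F$. These are given by Lemma 6(b), and the maximal flats are selected by Gaussian elimination. ∎

Each output depends only on the object denoted. Its length is therefore at most $L_0^{O(\log L_0)}$, where $L_0$ is the length of the *shortest* equivalent input of the same kind, however the actual input was produced. Note also that a Boolean combination of $k$ closed polyhedra receives an exact code in time $L^{O(k)}$.

The exponent cannot be improved. We use the Exponential Time Hypothesis in the following equivalent form: 3-SAT with $s$ clauses has no deterministic algorithm with running time $2^{o(s)}$ [Impagliazzo et al.]. The reduction uses the usual grouping of clauses into an instance of the clique problem.

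**Theorem 7 (Optimality)** *Assume the Exponential Time Hypothesis. For none of the three classes of Theorems 3, 4 and 5 can a complete invariant be computed in time $L^{o(\log L)}$.*

*Proof.* Divide the $s$ clauses of a 3-CNF formula into $k=\lceil\sqrt s\,\rceil$ groups of at most $k$ clauses each. Let $V_j$ be the set of assignments to the variables of group $j$ that satisfy the group, so that $|V_j|\le8^k$. Take a real variable $x_v$ for each $v$ in the disjoint union of the $V_j$.

Let $P$ be defined by $x_v+x_{v'}\le0$ for all pairs $v,v'$ that disagree on some Boolean variable. Let $Q_j$ be defined by $x_v\le0$ for all $v\in V_j$. The closed set $T=P\cap(Q_1\cup\dots\cup Q_k)$ has

$$[T]=[P]-[P]\prod_{j=1}^k(1-[Q_j]),$$

which expands to a closed system of length $L=2^{O(k)}$.

A point of $P\setminus T$ has a positive coordinate in every $V_j$. The corresponding assignments agree pairwise, so the formula is satisfiable. Conversely, given a satisfying assignment, put $x_v=1$ on its $k$ restrictions and $x_v=-2$ elsewhere. A whole neighborhood of this point lies in $P\setminus T$.

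So $T=P$ if the formula is unsatisfiable, and $[T]\not\equiv[P]$ otherwise. Comparing the invariants of $T$ and $P$ would decide satisfiability in time $2^{o(k^2)}=2^{o(s)}$. ∎

## 6 Constraint Entailment

A constraint solver must also decide whether one set of constraints implies another. Here independence applies without the assumption that $T$ is a closed set.

**Theorem 8 (Entailment)** *Let $S=T\setminus\bigcup A_k$ and $S'=T'\setminus\bigcup A'_k$, where the $A_k$ and $A'_k$ are flats, and $[T]$ and $[T']$ are given by closed signed systems with at most $m$ terms. Then $S\subseteq S'$ can be decided in time $L^{O(\log m)}$.*

*Proof.* The inclusion holds if and only if the closed systems $[T](1-[T'])$ and $[T][A'_k]$ all vanish outside $\bigcup A_k$. Each has at most $m+m^2$ terms. Theorem 1 reduces each question to polynomially many inclusions between flats and tests of Lemma 6(a). ∎

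The canonical form also applies to expressions that use maxima, and there it is exact.

**Corollary** *Let $g=\sum_ic_i\max_{a\in V_i}a$, where each $V_i$ is an explicit finite nonempty set of affine functions. A representation that depends only on the function $g$, and determines it, is computable in time $L^{O(\log L)}$. The same holds for a Minkowski sum of polytopes given by their vertices.*

*Proof.* For $a\in V_i$ let $P_{i,a}=\{x:\ a(x)\ge b(x)\text{ for all }b\in V_i\}$. At almost all points,

$$\frac{\partial g}{\partial x_k}=\sum_i\sum_{a\in V_i}c_i\frac{\partial a}{\partial x_k}[P_{i,a}].$$

A continuous piecewise linear function is determined by $g(0)$ and the classes of its $n$ partial derivatives. Record $g(0)$ and apply Theorems 3 and 6 to each derivative. A Minkowski sum is determined by its support function, which has the form $g$ with all $c_i=1$. ∎

Two questions remain open. We do not know whether the code of Theorem 4 can always be replaced, within the same time bound, by a canonical signed system that is correct at every point. Nor do we know whether Theorem 4 extends, within that bound, to terms that each contain many strict inequalities.

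## Bibliography

[Banchoff]
T. Banchoff, Critical Points and Curvature for Embedded Polyhedra, *Journal of Differential Geometry* 1 (1967) 245-256

[Barvinok]
A. Barvinok, *A Course in Convexity*, American Mathematical Society 2002

[Bodirsky et al.]
M. Bodirsky, P. Jonsson and T. von Oertzen, Essential Convexity and Complexity of Semi-Algebraic Constraints, *Logical Methods in Computer Science* 8(4) (2012)

[Boigelot et al.]
B. Boigelot, J. Brusten and J.-F. Degbomont, Implicit Real Vector Automata, arXiv:1011.0221 (2010)

[Breuer, Zafeirakopoulos]
F. Breuer and Z. Zafeirakopoulos, Polyhedral Omega: A New Algorithm for Solving Linear Diophantine Systems, arXiv:1501.07773 (2015)

[Ehrenfeucht, Haussler]
A. Ehrenfeucht and D. Haussler, Learning Decision Trees from Random Examples, *Information and Computation* 82 (1989) 231-246

[Filmus et al.]
Y. Filmus, E. A. Hirsch, A. Riazanov, A. Smal and M. Vinyals, Proving Unsatisfiability with Hitting Formulas, arXiv:2302.06241 (2023)

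[Fredman, Khachiyan]
M. Fredman and L. Khachiyan, On the Complexity of Dualization of Monotone Disjunctive Normal Forms, *Journal of Algorithms* 21 (1996) 618-628

[Impagliazzo et al.]
R. Impagliazzo, R. Paturi and F. Zane, Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences* 63 (2001) 512-530

[Jaffar, Lassez]
J. Jaffar and J.-L. Lassez, Constraint Logic Programming, *Proceedings of POPL 1987*

[Jonsson, Bäckström]
P. Jonsson and C. Bäckström, A Unifying Approach to Temporal Constraint Reasoning, *Artificial Intelligence* 102 (1998) 143-155

[Koubarakis]
M. Koubarakis, Tractable Disjunctions of Linear Constraints: Basic Results and Applications to Temporal Reasoning, *Theoretical Computer Science* 266 (2001) 311-339

[Lassez, McAloon]
J.-L. Lassez and K. McAloon, Independence of Negative Constraints, *Proceedings of TAPSOFT 1989*; and A Canonical Form for Generalized Linear Constraints, *Journal of Symbolic Computation* 13 (1992) 1-24

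[Michelutti et al.]
M. Michelutti, G. Masina, G. Spallitta and R. Sebastiani, Canonical Decision Diagrams Modulo Theories, arXiv:2404.16455 (2024)

[Nef]
W. Nef, *Beiträge zur Theorie der Polyeder*, Herbert Lang 1978

[Schapira]
P. Schapira, Operations on Constructible Functions, *Journal of Pure and Applied Algebra* 72 (1991) 83-93

[Schrijver]
A. Schrijver, *Theory of Linear and Integer Programming*, Wiley 1986
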